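\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumptionA}{\textbf{A}\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\Xset}{\mathsf{X}}
\newcommand{\Eset}{\mathsf{E}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\sg}[1]{\left\|#1\right\|_{\mathrm{sg}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On the optimal accuracy of black-box two-filter smoothers with a limited number of exchange times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-filter smoothers satisfy exponential deviation inequalities whose constants depend on an upper bound on the transition density. We determine how far this dependence can be removed, uniformly in time. We consider possibly time-inhomogeneous models which are strongly mixing in a fixed number $m\ge2$ of steps and whose likelihoods are bounded above and below. Algorithms have black-box access to the prior marginals, the forward and time-reversed kernels, the likelihoods and the transition density. If particles may change direction only at $2k$ times fixed in advance, the minimax error for one marginal smoothing expectation after $M$ calls is of order $\Lambda_k(M)/\sqrt M$, where $\Lambda_k$ is the logarithm iterated $k+1$ times and truncated at $1$. Hence two filters which never exchange particles lose a factor $\log M$ in the worst case, however they are combined, and no fixed number of exchange times gives the Monte Carlo rate. That rate is reached with $2\log^*M$ exchange times, by an algorithm which never evaluates the transition density.
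\end{abstract}

\section{Introduction}
In a state space model, a Markov chain $\{X_t\}_{t\ge0}$ is seen through noisy observations $\{Y_t\}_{t\ge0}$. A basic task is to compute the expectation of $h(X_s)$ given $Y_0,\dots,Y_T$. The two-filter algorithms of \cite{kitagawa,bdm,fwt} do this with two particle systems. One runs forward from time $0$ and the other runs backward from time $T$. They are joined near time $s$ by evaluating the transition density between particles of the two systems. Nguyen, Le Corff and Moulines \cite{nlm} proved that, with $N$ particles, these estimators satisfy
\begin{equation}\label{eq:nlm}
\PP\left(|\text{error}|>\epsilon\right)\le B\,\rme^{-CN\epsilon^2/\osc^2(h)}\;,
\end{equation}
and their result covers the versions whose cost is linear in $N$. They also observed that $B$ and $C$ can be taken independent of $s$ and $T$ under strong mixing conditions, which include upper and lower bounds on the transition density.

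The upper bound on the density has two roles in this theory. It contributes to the forgetting of the model, and it controls the weights which join the two filters. These roles are distinct, since a chain may be strongly mixing after two steps while its one-step density is arbitrarily peaked. One may therefore ask whether a better way of combining the two filters would give \eqref{eq:nlm} at linear cost, with constants depending only on the mixing of the chain and on the bounds on the likelihoods.

The results known to us for other smoothers do not answer this question. Backward smoothers \cite{dgmo,paris} also rely on bounds on the transition density. Dau and Chopin \cite{dauchopin} avoid evaluating it, provided that two copies of the dynamics can be coupled so as to meet. Fixed-lag smoothers \cite{ocdm} need no density, but their lag has to grow logarithmically and their variance bound grows with it. Houssineau, Jasra and Singh \cite{hjs} remove the effect of the lag by a multilevel decomposition. Their guarantee is for Lipschitz models on compact Euclidean sets and for a linear Gaussian example, and it requires exact transport couplings of successive smoothing distributions. Lower bounds for particle methods were recently obtained in \cite{zhulu,golowich}. They concern the sampling of a whole trajectory by forward simulation.

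In this paper we answer the question for black-box algorithms. These may sample the prior marginals, move particles with the forward kernel or its time reversal, and evaluate the likelihoods, the transition density and $h$, but they cannot read the position of a particle. The models are strongly mixing in $m\ge2$ steps, have likelihoods bounded above and below, and may be time-inhomogeneous. The answer depends on a feature of the two-filter algorithms which may look incidental: a particle of one filter is never handed over to the other. We call such a handover an \emph{exchange}. If the set of times at which exchanges occur is fixed before the run, the best worst-case error after $M$ calls has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|ccccc}
exchange times & $0$ & $2$ & $4$ & $\cdots$ & $2\log^*M$\\ \hline
$\sqrt M\times$ minimax error & $\log M$ & $\log\log M$ & $\log\log\log M$ & $\cdots$ & $1$
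\end{tabular}
\end{center}
The upper and lower bounds match up to constants which do not depend on the number of exchange times. The lower bounds hold for all adaptive ways of selecting, weighting and pairing particles, and use models whose transition density is at most $32M$. The upper bounds are deviation inequalities of the form \eqref{eq:nlm} and use no evaluation of the transition density.

The iterated logarithm has a simple origin. Suppose that a forward and a backward filter are started from the same particle at distance $d$ from $s$. The effect of the observations beyond lag $2d$ is then a product of two small factors which can be estimated independently. The variance saved in this way pays for all lags up to an exponential in $d$. The lower bound shows that an exchange time cannot do essentially more.

Several ingredients come from earlier work. The decomposition over lags is the multilevel method \cite{giles} as used in \cite{hjs}. Estimating a second moment of conditional expectations from conditionally independent inner samples is a standard device of nested simulation \cite{sas}. The passage from variance bounds to Gaussian tails follows \cite{dllo}. The lower bound uses the two-point method \cite{tsybakov} for a broadcast process on a tree \cite{ekps}, together with the fact that external fields cannot increase the influence of one spin of a tree on another \cite{bkmp}. A trade-off of the same shape, with rounds in place of exchange times, is known in communication complexity \cite{saglamtardos}.

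Section~\ref{sec:algorithms} defines the class of algorithms and describes a multilevel smoother with exchanges. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:upper} states the matching deviation inequality. The proofs are gathered in Section~\ref{sec:proofs}, and the two appendices contain standard auxiliary results.

\subsection*{Notations and conventions}
The hidden chain takes values in a measurable space $\Xset$ and has kernels $Q_1,\dots,Q_T$. The law of $X_t$ before any observation is $\lambda_t$. We write
\[
Q_t(x,\rmd x')=q_t(x,x')\lambda_t(\rmd x')\;,\qquad \check Q_t(x',\rmd x):=q_t(x,x')\lambda_{t-1}(\rmd x)\;,
\]
with a version of $q_t$ for which both are Markov kernels. Thus $\check Q_t$ is the time reversal of $Q_t$. In the notation of \cite{nlm}, we take as artificial prior $\gamma_t$ the density of $\lambda_t$, and $q_t$ is the function $q\odot\gamma_t^{-1}$. The observations are fixed and enter through the likelihoods $g_0,\dots,g_T$. Expectations of functions of $X_0,\dots,X_T$ are taken under the prior, and products over time are always restricted to $\{0,\dots,T\}$.

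The supremum norm is $|h|_\infty$, and $\osc(h):=\sup h-\inf h$. Set $\lg x:=\max(1,\log_2x)$ and
\[
\Lambda_0(M):=\lg M\;,\qquad \Lambda_{k}(M):=\lg\Lambda_{k-1}(M)\;,\qquad \log^*M:=\min\{k\ge0:\Lambda_k(M)=1\}\;.
\]
The sub-Gaussian norm of a random variable is $\sg{Z}:=\inf\{a>0:\PE[\rme^{Z^2/a^2}]\le2\}$.

\section{Two-filter algorithms with exchanges}
\label{sec:algorithms}
For $0\le s\le T$ and a measurable function $h$ with $|h|_\infty\le1$, the quantity to be estimated is
\[
\phi_{s|T}[h]:=\frac{\PE\big[h(X_s)\prod_{t=0}^Tg_t(X_t)\big]}{\PE\big[\prod_{t=0}^Tg_t(X_t)\big]}\;.
\]

\subsection{Black-box algorithms}
\label{sec:blackbox}
An algorithm keeps a list of particles, initially empty. Each particle has a time, a direction (forward or backward) and a position in $\Xset$. Positions are hidden from the algorithm, which learns about the model and about $h$ only through the following \emph{calls}.
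\begin{enumerate}[(a)]
\item \emph{Draw.} Choose a time $t$ and a direction, and create a particle with position drawn from $\lambda_t$.
\item \emph{Forward move.} Choose a particle with time $t<T$ and position $x$, and create a forward particle with time $t+1$ and position drawn from $Q_{t+1}(x,\cdot)$.
\item \emph{Backward move.} Choose a particle with time $t>0$ and position $x$, and create a backward particle with time $t-1$ and position drawn from $\check Q_{t}(x,\cdot)$.
\item \emph{Evaluation.} Obtain the value of $g_t$ at a particle of time $t$, of $h$ at a particle of time $s$, or of $q_t$ at any pair of particles of times $t-1$ and $t$.
\end{enumerate}
Each simulation uses fresh randomness, and a particle may be used any number of times. The choice of the next call may depend on all previous answers and on auxiliary random variables. Only calls are counted in the cost.

An \emph{exchange at time $t$} is a forward move applied to a backward particle of time $t$, or a backward move applied to a forward particle of time $t$. Given $s$ and $T$, let $\Alg_k(M)$ be the class of algorithms which, whatever the answers, make at most $M$ calls and make exchanges only at the times of a deterministic set $\Eset$ with at most $2k$ elements. The set $\Eset$ may depend on $M$, $k$, $s$ and $T$.

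The algorithms analyzed in \cite{nlm} use no exchange when their instrumental kernels are $Q_t$ and $\check Q_t$. Neither do the fixed-lag and backward smoothers built on a bootstrap filter, because resampling or reweighting existing particles is not a move. In $\Alg_0(M)$ the two filters need not be independent, since each may steer the other through evaluations of $q_t$. The definition does exclude proposals built from the analytic form of the model, and couplings through common random numbers.

\subsection{Forward and backward filters started from one particle}
\label{sec:filters}
Let $W_0,\dots,W_\ell$ be a stretch of the hidden chain, read either forward or backward, and let $G_1,\dots,G_\ell$ be positive functions. Given a particle $x$ at the time of $W_0$, the bootstrap filter with $n$ particles estimates $\PE[\prod_{j=1}^\ell G_j(W_j)\,|\,W_0=x]$ as follows. Put $G_0:=1$ and $\xi_0^1=\dots=\xi_0^n=x$. For $j\ge1$, each $\xi_j^i$ independently selects a parent among $\xi^1_{j-1},\dots,\xi^n_{j-1}$ with probabilities proportional to $G_{j-1}$, and is obtained from it by one move. The estimate is
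\begin{equation}\label{eq:Zhat}
\prod_{j=1}^\ell\frac1n\sum_{i=1}^nG_j(\xi_j^i)\;.
\end{equation}

\subsection{Estimation of an increment with one exchange time}
\label{sec:increment}
Let $f:=(2+h)/3$, which takes values in $[1/3,1]$. For integers $a,b\ge0$ define
\[
\pi_{a,b}:=\frac{\PE\big[f(X_s)\prod_{t=s-a}^{s+b}g_t(X_t)\big]}{\PE\big[\prod_{t=s-a}^{s+b}g_t(X_t)\big]}\;,
\]
so that $\phi_{s|T}[h]=3\pi_{a,b}-2$ when $a,b\ge T$. Fix $d\ge1$ and $b>2d$, and consider the increment $\pi_{a,b}-\pi_{a,2d}$. It is zero if $s+2d\ge T$, and is then not estimated. Otherwise put $b_0:=2d$, $b_1:=b$ and, for $i\in\{0,1\}$,
\begin{align*}
\alpha_i(x)&:=\PE\Big[f(X_s)^i\prod_{t=s-a}^{s+d}g_t(X_t)\,\Big|\,X_{s+d}=x\Big]\;,\\
\beta_i(x)&:=\PE\Big[\prod_{t=s+d+1}^{s+b_i}g_t(X_t)\,\Big|\,X_{s+d}=x\Big]\;.
\end{align*}
Draw two particles $\xi_0,\xi_1$ from $\lambda_{s+d}$. For $i,j\in\{0,1\}$, estimate $\beta_i(\xi_j)$ by the output $\hat\beta_{ij}$ of a forward filter started from $\xi_j$. Estimate $\alpha_i(\xi_j)$ by $\hat\alpha_{ij}$, which is $g_{s+d}(\xi_j)$ times the output of a backward filter started from $\xi_j$ in which $g_s$ is replaced by $g_sf^i$. The eight filters use $n$ particles each and are independent given $(\xi_0,\xi_1)$. Define
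\begin{equation}\label{eq:UV}
U:=\tfrac12\,(\hat\alpha_{00}\hat\alpha_{11}-\hat\alpha_{01}\hat\alpha_{10})(\hat\beta_{00}\hat\beta_{11}-\hat\beta_{01}\hat\beta_{10})\;,\qquad V:=\hat\alpha_{00}\hat\beta_{00}\hat\alpha_{01}\hat\beta_{11}\;.
\end{equation}
Proposition~\ref{prop:increment} shows that the increment is $\PE[U]/\PE[V]$. The only exchanges take place at time $s+d$. By reversing time, an increment $\pi_{b,a}-\pi_{2d,a}$ is handled in the same way, with exchanges at time $s-d$.

\subsection{A multilevel approximation of the marginal smoothing distributions}
\label{sec:multilevel}
The smoother has a size parameter $M'\ge1$ and two tuning constants, an integer $D\ge1$ and a real number $C_0\ge1$. Define the lags
\[
\ell_0:=2D\lceil\lg M'\rceil\;,\qquad \ell_{i+1}:=2D\lceil\lg\ell_i\rceil\;,
\]
and let $J$ be the first index $i$ such that $i=k$ or $\ell_{i+1}>\ell_i/2$. Then
\begin{equation}\label{eq:telescope}
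\pi_{\ell_0,\ell_0}=\pi_{\ell_J,\ell_J}+\sum_{i<J}\Big\{(\pi_{\ell_{i+1},\ell_i}-\pi_{\ell_{i+1},\ell_{i+1}})+(\pi_{\ell_i,\ell_i}-\pi_{\ell_{i+1},\ell_i})\Big\}\;.
\end{equation}
Each term is estimated from $R$ independent copies of a pair $(U,V)$ by the ratio estimator of Lemma~\ref{lem:ratio}, which has parameters $u$ and $C_0$.
\begin{enumerate}[(a)]
\item For each of the two increments of index $i<J$, use the pair \eqref{eq:UV} with
\[
d=\ell_{i+1}/2\;,\qquad n=\ell_i^6\;,\qquad R=\lceil M'/\ell_i^8\rceil\;,\qquad u=C_0\ell_i^{-5}\;.
\]
\item For $\pi_{\ell_J,\ell_J}$, draw a forward particle at time $\max(0,s-\ell_J)$ and run two forward filters from it up to time $\min(T,s+\ell_J)$, with $2\ell_J$ particles each. The first uses $g_sf$ in place of $g_s$. Let $U$ and $V$ be their outputs, each multiplied by its potential at the starting particle. Take $R=\lceil M'/\ell_J^2\rceil$ and $u=C_0$.
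\end{enumerate}
If $\hat\pi$ is the sum of these estimates, the smoother returns $3\hat\pi-2$. Its exchange times are among $s\pm\ell_{i+1}/2$, $i<J$, so there are at most $2k$ of them.

\section{Lower bounds for black-box smoothers}
\label{sec:lower}
Write $q_{t,t+m}(x,\cdot)$ for the density of $Q_{t+1}\cdots Q_{t+m}(x,\cdot)$ with respect to $\lambda_{t+m}$ obtained by composing the densities $q_{t+1},\dots,q_{t+m}$. Given an integer $m\ge1$ and $\sigma\in(0,1)$, the following conditions are used.

\begin{assumptionA}\label{A:g}
For all $0\le t\le T$ and $x\in\Xset$, $\sigma\le g_t(x)\le1$.
\end{assumptionA}

\begin{assumptionA}\label{A:mix}
For all $0\le t\le T-m$ and $x,x'\in\Xset$, $\sigma\le q_{t,t+m}(x,x')\le\sigma^{-1}$.
\end{assumptionA}

For $m\ge2$ these conditions put no bound on $|q_t|_\infty$.

\begin{thm}[lower bound with $2k$ exchange times]
\label{thm:lower}
Let $M\ge1$ and $k\ge0$, and assume that $\min(s,T-s)\ge\lg M$. For every algorithm in $\Alg_k(M)$, with output $\hat\phi$, there exist a model and a function $h$ with $|h|_\infty\le1$ such that
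\[
\PP\left(\big|\hat\phi-\phi_{s|T}[h]\big|\ge2^{-18}\,\frac{\Lambda_k(M)}{\sqrt M}\right)\ge\frac13\;.
\]
The model has a finite state space, satisfies A\ref{A:g} and A\ref{A:mix} with $m=2$ and $\sigma=1/3$, and has $|q_t|_\infty\le32M$ for all $t$.
\end{thm}
\begin{proof}
See Section~\ref{proof:lower}.
\end{proof}

The budget $M$ is a total number of calls. The next statement uses the convention of \cite{nlm}, in which the cost is counted per time step.

\begin{cor}[linear-cost smoothers without exchanges]
\label{cor:linear}
Let $N\ge32$, $s=\lceil2\log_2N\rceil$ and $T=2s$. For every black-box algorithm which makes no exchange and at most $N(T+1)$ calls, there exist a model satisfying A\ref{A:g} and A\ref{A:mix} with $m=2$ and $\sigma=1/3$, and a function $h$ with $|h|_\infty\le1$, such that
\[
\PP\left(\big|\hat\phi-\phi_{s|T}[h]\big|\ge2^{-20}\sqrt{\frac{\log_2N}{N}}\right)\ge\frac13\;.
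\]
\end{cor}
\begin{proof}
We have $T+1\le4\log_2N+3\le\min(N,5\log_2N)$. Hence $M=N(T+1)$ satisfies $\log_2N\le\lg M\le s$ and $M\le5N\log_2N$. Apply Theorem~\ref{thm:lower} with $k=0$.
\end{proof}

Therefore, for $m\ge2$ and $\sigma\le1/3$, no black-box smoother without exchanges and with $\mathcal O(N)$ calls per time step satisfies \eqref{eq:nlm} with constants depending only on $m$ and $\sigma$.

\begin{rem}
The density bound in Theorem~\ref{thm:lower} has to grow with $M$. If $|q_t|_\infty\le\kappa$ for a known $\kappa$, a move in either direction can be imitated by rejection sampling from the prior marginal, with $\kappa$ trials on average and no exchange. For the same reason the theorem does not extend to $m=1$, where $\kappa=\sigma^{-1}$.
\end{rem}

\begin{rem}
The algorithms of \cite{nlm} may evaluate the transition density and the artificial prior separately. This does not affect Theorem~\ref{thm:lower}. A finite model can be pulled back to $[0,1]$ by maps which send the Lebesgue measure to $\lambda_t$. The answers to all calls keep the same law, and every $\gamma_t$ is then equal to $1$.
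\end{rem}

\section{Exponential deviation inequality for the multilevel smoother}
\label{sec:upper}
Set $\tau:=\sigma^{-2}(3/\sigma)^m$ and $\rho:=1-1/\tau$. We first bound the moments of the pair \eqref{eq:UV}. The noise in $U$ has size $1/n$, whereas the noise of a single filter has size $1/\sqrt n$.

\begin{prop}
\label{prop:increment}
Assume A\ref{A:g} and A\ref{A:mix}. There exists $C$, depending only on $m$ and $\sigma$, such that for all $d\ge1$, $a\ge0$ and $b>2d$ with $s+2d<T$,
\begin{equation}\label{eq:bias}
\pi_{a,b}-\pi_{a,2d}=\frac{\PE[U]}{\PE[V]}\;,\qquad|\pi_{a,b}-\pi_{a,2d}|\le C\rho^{2\lfloor d/m\rfloor}\;.
\end{equation}
If moreover $a,b\le L$ and $n\ge2L$, then the pair $(U,V)$ costs at most $CnL$ calls and
\begin{equation}\label{eq:moments}
\PE[U^2]^{1/2}\le C\Big(\rho^{2\lfloor d/m\rfloor}+\frac Ln\Big)\PE[V]\;,\qquad\PE[V^2]^{1/2}\le C\,\PE[V]\;.
\end{equation}
The same statements hold after reversing time.
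\end{prop}
\begin{proof}
See Section~\ref{proof:increment}.
\end{proof}

\begin{thm}[deviation inequality with $2k$ exchange times]
\label{thm:upper}
For all $m\ge1$ and $\sigma\in(0,1)$ there exist positive constants $D$, $C_0$, $C_1$ and $c$ with the following property. For all $M\ge1$, $k\ge0$ and $0\le s\le T$, let $\hat\phi$ be the smoother of Section~\ref{sec:multilevel} with $M'=\lfloor M/C_1\rfloor$, and $\hat\phi=0$ if $M'=0$. Then $\hat\phi$ belongs to $\Alg_k(M)$ and never evaluates $q_t$. For every model satisfying A\ref{A:g} and A\ref{A:mix}, every $h$ with $|h|_\infty\le1$ and every $\epsilon>0$,
\[
\PP\left(\big|\hat\phi-\phi_{s|T}[h]\big|>\epsilon\right)\le2\exp\left(-\frac{cM\epsilon^2}{\Lambda_k(M)^2}\right)\;.
\]
\end{thm}
\begin{proof}
See Section~\ref{proof:upper}.
\end{proof}

Condition A\ref{A:mix} with $m=2$ implies the same condition for every larger $m$. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore determine the order of the minimax error
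\[
\mathcal R_k(M):=\sup_{0\le s\le T}\;\inf_{\hat\phi\in\Alg_k(M)}\;\sup\;\PE\Big[\big(\hat\phi-\phi_{s|T}[h]\big)^2\Big]^{1/2}\;,
\]
where the first supremum is over both $s$ and $T$, and the last is over the models satisfying A\ref{A:g} and A\ref{A:mix} and the functions $h$ with $|h|_\infty\le1$.

\begin{cor}[minimax rate]
\label{cor:minimax}
Let $m\ge2$ and $\sigma\le1/3$. There exists $C$, depending only on $m$ and $\sigma$, such that for all $M\ge1$ and $k\ge0$,
\[
2^{-19}\,\frac{\Lambda_k(M)}{\sqrt M}\le\mathcal R_k(M)\le C\,\frac{\Lambda_k(M)}{\sqrt M}\;.
\]
In particular, $\mathcal R_{k(M)}(M)=\mathcal O(M^{-1/2})$ if and only if $k(M)\ge\log^*M-\mathcal O(1)$.
\end{cor}

\begin{rem}
When the hidden chain is stationary and reversible, $\check Q_t=Q_t$. With $k=\log^*M$, Theorem~\ref{thm:upper} then gives the Monte Carlo rate from a simulator of the chain, a sampler of its stationary law, and evaluations of $g_t$ and $h$. The tuning requires the knowledge of $m$ and $\sigma$. We have not tried to optimize the constants, and we make no claim about practical performance.
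\end{rem}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{proof:lower}
We use two elementary facts; see \cite[Chapter~2]{tsybakov} for the inequalities involved.
\begin{enumerate}[(F1)]
\item Suppose that two laws on $\{-1,1\}$ have means in $[-1/4,1/4]$ which differ by at most $\delta$. Their Kullback--Leibler divergence is at most their $\chi^2$ divergence, hence at most $2\delta^2$. Consider now two sequential experiments in which the conditional laws of the next observation coincide, except at no more than $M$ steps where they are of this kind. By the chain rule and Pinsker's inequality, their total variation distance is at most $\delta\sqrt M$.
\item Suppose that $\phi_{s|T}[h]$ equals $\vartheta>0$ in one model and $-\vartheta$ in another, and that the two laws of $\hat\phi$ are within $1/4$ in total variation. By considering the event $\{\hat\phi>0\}$, we see that in one of the models the error is at least $\vartheta$ with probability at least $3/8$.
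\end{enumerate}

Write $\Lambda_i$ for $\Lambda_i(M)$. If $\Lambda_k<16$, take independent states in $\{-1,1\}$, $g_t=1$ and $h(x)=x$. Let $X_s$ have mean $\pm1/(8\sqrt M)$, and let the other states be uniform. The theorem then follows from (F1) and (F2), even if all positions are revealed. From now on we assume that $\Lambda_k\ge16$, and we shift time so that $s=0$.

\paragraph{Step 1: an interval without exchange times.}
Let
\[
A:=\lfloor\Lambda_k/16\rfloor\ge\Lambda_k/32\;,\qquad B_0:=A\;,\qquad B_i:=8^{B_{i-1}}\;.
\]
Since $\Lambda_k\ge16$, we have $M=2^{\Lambda_0}$ and $\Lambda_{i-1}=2^{\Lambda_i}$ for $1\le i\le k$. As $8^{x/16}\le2^x/16$ for $x\ge16$, induction gives $B_i\le\Lambda_{k-i}/16$ for $i\le k$. In particular $B_k\le(\log_2M)/16$.

The $2k+1$ intervals $[-A-1,A+1]$ and $\pm[B_{i-1}+2,B_i+1]$, $1\le i\le k$, are disjoint, so one of them does not meet $\Eset$. The calls and the assumptions are symmetric under time reversal. We may therefore assume that one of two cases holds.
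\begin{description}
\item[Case I.] $\Eset$ does not meet $[-A-1,A+1]$. Put $B:=A$ and $p:=0$.
\item[Case II.] $\Eset$ does not meet $[p,B+1]$, where $p:=B_{i-1}+2$ and $B:=B_i$ for some $1\le i\le k$.
\end{description}
Using $1\le A\le B_{i-1}$ in Case II, we obtain
\begin{equation}\label{eq:window}
A+2p\le B\quad\text{in both cases}\;,\qquad 2^{A+p}\le2B\quad\text{in Case II}\;.
\end{equation}
Define $\mu$ and $\nu$ by
\begin{equation}\label{eq:munu}
\mu:=2^{-A-2}\;,\qquad B\mu\nu\sqrt M=2^{-11}\;.
\end{equation}
Since $\sqrt M\ge2^{8B}$, we have $\nu\le2^{-B-2}$. Finally set
\[
\omega_{-a}:=2^a\mu\quad(1\le a\le A)\;,\qquad\omega_b:=0\quad(0\le b\le p)\;,\qquad\omega_b:=2^b\nu\quad(p<b\le B)\;.
\]
Then $\omega_t\le1/4$ for all $t$, and $\sum_t4\omega_t^2\le2/3$.

\paragraph{Step 2: two models.}
Let $K:=16M$. A \emph{label} consists of a \emph{spin} in $\{-1,1\}$ and a \emph{color} in $\{1,\dots,K\}$. A state is a triple $x=(w^-,w^+,y)$ made of a left label, a right label and a \emph{mark} $y\in\{-1,1\}$. The spins of $w^-$ and $w^+$ are denoted by $z^-$ and $z^+$. For $\theta\in\{-1,1\}$, let $\lambda_t(x):=\Psi_t(z^-,z^+,y)/(8K^2)$, where
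\[
\Psi_t(z^-,z^+,y):=\begin{cases}
1+z^-z^+/2+\omega_t\,yz^+&\text{if }-A\le t<0\;,\\
1+yz^-z^+/2&\text{if }t=0\;,\\
1+z^-z^+/2+\theta\omega_t\,yz^-&\text{if }0<t\le B\;,\\
1&\text{otherwise}\;.
\end{cases}
\]
Each of the two labels is uniform under $\lambda_t$. Hence
\[
q_t(x,x'):=2K\,\mathbf 1\{w^+(x)=w^-(x')\}
\]
defines a Markov chain with marginals $\lambda_t$, and $|q_t|_\infty=32M$. The two-step density is
\[
q_{t-1,t+1}(x,x'')=\frac12\sum_y\Psi_t\big(z^+(x),z^-(x''),y\big)\in[1/2,3/2]\;.
\]
Let $g_t(x):=(2+y)/3$ for $t\in[-A,B]\setminus\{0\}$, let $g_t:=1$ at all other times, and let $h(x):=y$. Both models satisfy A\ref{A:g} and A\ref{A:mix} with $m=2$ and $\sigma=1/3$.

For $0<t\le B$ and any real $\eta$,
\[
\frac14\sum_{z^+,y}\Psi_t(z^-,z^+,y)\,(1+y/2)\,(1+\eta z^+)=1+\frac{\eta+\theta\omega_t}{2}\,z^-\;.
\]
Iterating from $t=B$ shows that $\PE[\prod_{t>0}g_t(X_t)\,|\,X_0=x]$ is proportional to
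\[
1+\theta z^+\sum_{b=1}^B2^{-b}\omega_b=1+\theta(B-p)\nu z^+\;.
\]
In the same way, $\PE[\prod_{t<0}g_t(X_t)\,|\,X_0=x]$ is proportional to $1+A\mu z^-$. The product of these two functions has integral $1$ under $\lambda_0$, and the smoothing expectation of $h$ equals $\theta\vartheta$, where
\begin{equation}\label{eq:gap}
\vartheta=\frac12A(B-p)\mu\nu\ge\frac14AB\mu\nu=\frac{2^{-13}A}{\sqrt M}\ge\frac{2^{-18}\Lambda_k}{\sqrt M}\;.
\end{equation}
By (F2), it remains to show that the two laws of $\hat\phi$ are within $1/4$ in total variation. We condition on the auxiliary randomness, so that the algorithm is deterministic.

\paragraph{Step 3: reduction to a forest of spins.}
Represent a particle of time $t$ by an edge joining two vertices, located at $t-1/2$ and $t+1/2$, which carry its two labels. Orient the edge from a \emph{tail} to a \emph{head} according to the direction of the particle. A draw creates an edge with two new vertices, and its tail is a root. A move creates an edge whose head is new and whose tail is an endpoint of the particle being moved. The algorithm thus grows a rooted forest. The colors of the vertices are independent and uniform.

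Consider the \emph{ideal run}, in which an evaluation of $q_t$ returns $2K$ if the two vertices being compared are the same vertex, and $0$ otherwise. In this run the colors are independent of everything the algorithm does. The probability that some comparison involves two distinct vertices of the same color is thus at most $M/K=1/16$. Outside this event the ideal and the true runs coincide. It therefore suffices to prove that the two ideal runs are within $1/8$ in total variation.

Delete the edges whose time is outside $[-A,B]$. The spin at the head of such an edge is uniform and independent of the past, so this head may be treated as a new root. From now on, ancestors and descendants refer to this pruned forest. We reveal the mark of each remaining edge when it is created. The sequence of these marks, called the \emph{transcript}, determines the ideal run.

The \emph{type} of an edge is the pair formed by its time and its direction. An edge of time $t\ne0$ is \emph{inward} if it points towards time $0$, and \emph{outward} otherwise. Given the past and the spin $z$ of its tail, a new edge has head spin $z'$ and mark $y$ with probability $\psi(z,z',y)/4$, where the \emph{factor} $\psi$ is
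\begin{equation}\label{eq:factors}
\psi(z,z',y)=\begin{cases}
1+zz'/2+\varsigma\omega_t\,yz'&\text{for an inward edge of time }t\;,\\
1+zz'/2+\varsigma\omega_t\,yz&\text{for an outward edge of time }t\;,\\
1+yzz'/2&\text{for an edge of time }0\;.
\end{cases}
\end{equation}
In model $\theta$, the sign $\varsigma$ is $1$ for $t<0$ and $\theta$ for $t>0$. Given $z$, the mark of an outward edge has mean $\varsigma\omega_tz$, and the mark of any other edge is uniform.

We also run the algorithm with other families of factors, which need not come from a state space model. A family is \emph{admissible} if it has the form \eqref{eq:factors} with a sign $\varsigma$ chosen separately for each type, except that in Case II the forward edges of time $p$ may have the factor $1-zz'/2$.

The restriction on exchanges is used only through the following property. Call a vertex \emph{straight} if it is located in $[-A-1/2,B+1/2]$ in Case I, or in $[p+1/2,B+1/2]$ in Case II.
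\begin{itemize}
\item[(P)] All edges incident to a straight vertex have the direction of the edge with which this vertex was created.
\end{itemize}
Indeed, every later edge at a vertex located at $t+1/2$ is produced by a move applied to a particle already incident to that vertex. Such a particle has time $t$ or $t+1$. If the vertex is straight, neither time belongs to $\Eset$, so the direction is inherited.

\paragraph{Step 4: changing the factor of one type.}
Put $r_t:=1/(2-8\omega_t^2)\le2/3$. Since $\sum_t4\omega_t^2\le2/3$, every set $I$ of distinct times in $[-A,B]$ satisfies
\begin{equation}\label{eq:product}
\prod_{t\in I}r_t\le3\cdot2^{-|I|}\;.
\end{equation}

\begin{lem}
\label{lem:onetype}
Consider two admissible families which differ for a single type, whose edges are called special. Assume that no special edge can descend from another one, and that one of the following holds.
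\begin{enumerate}[(i)]
\item The special edges are the inward edges of some time $t$. Put $\zeta:=5\omega_t$.
\item We are in Case II and the special edges are the forward edges of time $p$. Put $\zeta:=2$.
\end{enumerate}
Assume that, whenever an outward edge $e'$ descends from a special edge $e$,
\begin{equation}\label{eq:influence}
\zeta\,\omega_{t(e')}\prod_{e''}r_{t(e'')}\le\delta\;,
\end{equation}
where $t(\cdot)$ is the time of an edge and the product is over the edges strictly between $e$ and $e'$. Then the two laws of the transcript are within $\delta\sqrt M$ in total variation.
\end{lem}

\begin{proof}
Just before a special edge is created, add the spin of its tail to the transcript, and call the result the history. This can only increase the total variation distance. The choices of the algorithm are functions of the history. Hence, given the history, the law of the existing spins is proportional to the product of the factors of the existing edges, with the marks and the revealed spins held fixed.

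For a special edge $e$, let $\mathcal T_e$ be the subtree rooted at its head. By assumption these subtrees are disjoint and contain no revealed spin. Each is attached to the rest of the forest at a revealed spin. Given the history, they are therefore independent of each other and of the remaining spins, and the remaining spins have the same conditional law under both families. It follows that a newly revealed spin has the same conditional law under both families. So does the mark of a new edge which is not special and whose tail lies in no $\mathcal T_e$. The mark of a special edge, or of an edge which is not outward, is uniform under both families; in case (ii) this uses $\omega_p=0$.

It remains to consider a new outward edge $e'$ whose tail $w$ lies in some $\mathcal T_e$. Its mark has conditional mean $\varsigma\omega_{t(e')}\PE[z_w\,|\,\text{history}]$, with the same $\varsigma$ in both families. Let $v$ be the head of $e$. We first bound the difference between the two conditional means of $z_v$, and then the influence of $z_v$ on $z_w$.

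The two conditional means of $z_v$ differ by at most $\zeta$. This is obvious in case (ii). In case (i), the two conditional laws on $\mathcal T_e$ differ only through the factor of $e$, and the ratio of the two factors lies between $(1-2\omega_t)/(1+2\omega_t)$ and its inverse. The log-odds of $z_v$ thus differ by at most $2\log\{(1+2\omega_t)/(1-2\omega_t)\}\le10\omega_t$. The mean of a spin is the hyperbolic tangent of half its log-odds, which gives the claim.

Given $z_v$ and the history, the spins along the path from $v$ to $w$ form a Markov chain which is the same for both families. Its transition along an edge with factor $\psi$ and mark $y$ is proportional to $\psi(z,z',y)F(z')$, where $F>0$ accounts for the subtree below this edge. The odds of $z'=1$ given $z=1$ and given $z=-1$ therefore have ratio
\[
\Gamma=\frac{\psi(1,1,y)\,\psi(-1,-1,y)}{\psi(1,-1,y)\,\psi(-1,1,y)}\;,
\]
whatever $F$ is. Two probabilities with odds ratio $\Gamma$ differ by at most $|\sqrt\Gamma-1|/(\sqrt\Gamma+1)$. For an edge of time $t$ in an admissible family, $\Gamma$ or $1/\Gamma$ equals $(9-4\omega_t^2)/(1-4\omega_t^2)$, so that
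\[
\frac{|\sqrt\Gamma-1|}{\sqrt\Gamma+1}=\frac{8}{\big(\sqrt{9-4\omega_t^2}+\sqrt{1-4\omega_t^2}\big)^2}\le\frac{8}{16(1-4\omega_t^2)}=r_t\;.
\]
Thus the conditional mean of $z'$ is an affine function of $z$ with slope at most $r_t$ in absolute value. Slopes multiply along the path. By \eqref{eq:influence}, the two conditional means of the mark of $e'$ differ by at most $\delta$. They lie in $[-1/4,1/4]$ and there are at most $M$ edges, so (F1) concludes the proof.
\end{proof}

We need three applications of Lemma~\ref{lem:onetype}.
\begin{enumerate}[(a)]
\item \emph{Case I, inward edges of one time.} By (P), the direction is constant along every line of descent. No special edge descends from another, and an outward descendant $e'$ of a special edge $e$ lies on the other side of time $0$. The times of $e$ and $e'$ are $-a$ and $b$, in some order, and the $a+b-1$ intermediate times all occur between them. By \eqref{eq:product}, the left side of \eqref{eq:influence} is at most
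\[
5\cdot2^{a+b}\mu\nu\cdot3\cdot2^{-(a+b-1)}=30\mu\nu\;.
\]

\item \emph{Case II, inward edges of one time $b>p$.} A special edge could descend from another only after a change of direction at a vertex located in $[b+1/2,B+1/2]$, which (P) forbids. If an outward descendant $e'$ has negative time, all intermediate times occur on the path. Since $r_t\le1$, the bound $30\mu\nu$ remains valid. If $e'$ has time in $[1,p]$, then $\omega_{t(e')}=0$. If $e'$ has time $b'>p$, the path changes direction, and by (P) it does so at a vertex located at or below $p-1/2$. It then contains backward edges of times $p,\dots,b-1$ and forward edges of times $p,\dots,b'-1$. The left side of \eqref{eq:influence} is at most
\[
5\cdot2^{b+b'}\nu^2\cdot9\cdot2^{-(b+b'-2p)}=45\cdot4^p\nu^2\le45\mu\nu\;,
\]
because $4^p\nu\le2^{2p-B-2}\le\mu$ by \eqref{eq:window}. We may take $\delta=45\mu\nu$.

\item \emph{Case II, forward edges of time $p$.} By (P), all descendants of such an edge are forward edges of larger times, so none is special. For a descendant of time $b'$, the left side of \eqref{eq:influence} is at most
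\[
2\cdot2^{b'}\nu\cdot3\cdot2^{-(b'-p-1)}=12\cdot2^p\nu\le96B\mu\nu\;,
\]
because $2^p\le8B\mu$ by \eqref{eq:window}.
\end{enumerate}

\paragraph{Step 5: a change of signs.}
The families of the two models also differ on the outward edges of positive time, to which Lemma~\ref{lem:onetype} does not apply. We move this difference elsewhere by renaming spins. In model $\theta=-1$, replace $z_v$ by $-z_v$ at every straight vertex $v$ created with a forward edge. Whether a vertex is concerned is known when it is created, and the spins of the roots remain uniform. The renamed spins are thus generated by a new family of factors, while the transcript is unchanged. By (P), no endpoint of a backward edge is renamed, and every straight endpoint of a forward edge is renamed. Renaming both endpoints of an edge reverses the sign $\varsigma$ in \eqref{eq:factors}, and leaves the factor of time $0$ unchanged.

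In Case I, both endpoints of every forward edge are renamed. In the new family all outward edges have sign $1$ and all inward edges have sign $-1$. It is turned into the family of model $\theta=1$ by changing $A+B=2B$ inward types, one after the other. By (a) and the triangle inequality, the two transcripts are within $60B\mu\nu\sqrt M$ in total variation.

In Case II, the forward edges of times larger than $p$ have both endpoints renamed, so their sign becomes $1$. The forward edges of time $p$ have only their head renamed, so their factor becomes $1-zz'/2$. Nothing else changes. The new family is turned into that of model $\theta=1$ by one change of kind (c) and $B-p$ changes of kind (b). The two transcripts are within $141B\mu\nu\sqrt M$ in total variation.

By \eqref{eq:munu}, the distance is at most $141/2048<1/8$ in both cases. Together with Step~3, \eqref{eq:gap} and (F2), this proves the theorem.

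\subsection{Proof of Proposition~\ref{prop:increment}}
\label{proof:increment}
In this proof and the next one, $C$ denotes a constant which depends only on $m$ and $\sigma$ and may change from line to line.

Let $Z_{ij}:=\lambda_{s+d}[\alpha_i\beta_j]$. By the Markov property at time $s+d$,
\[
\pi_{a,b}-\pi_{a,2d}=\frac{Z_{11}}{Z_{01}}-\frac{Z_{10}}{Z_{00}}=\frac{Z_{00}Z_{11}-Z_{01}Z_{10}}{Z_{00}Z_{01}}\;.
\]
Put $\Delta_\alpha:=\alpha_0(\xi_0)\alpha_1(\xi_1)-\alpha_0(\xi_1)\alpha_1(\xi_0)$, and define $\Delta_\beta$ in the same way. The eight filters are conditionally independent, and they are unbiased by Lemma~\ref{lem:variance}. Since $\xi_0$ and $\xi_1$ are independent,
\[
\PE[U]=\tfrac12\,\PE[\Delta_\alpha\Delta_\beta]=Z_{00}Z_{11}-Z_{01}Z_{10}\;,\qquad\PE[V]=Z_{00}Z_{01}\;.
\]
This is the identity in \eqref{eq:bias}.

Let $\bar\alpha:=\sup\alpha_0\ge\sup\alpha_1$ and $\bar\beta_i:=\sup\beta_i$. By Lemma~\ref{lem:forget}(i) and A\ref{A:g},
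\begin{equation}\label{eq:scale}
\bar\alpha^2\bar\beta_0\bar\beta_1\le C\,\PE[V]\;.
\end{equation}
Write $\varrho:=\rho^{\lfloor d/m\rfloor}$. Apply Lemma~\ref{lem:forget}(ii) to the reversed chain from time $s+d$ to time $s$, with $F=f$ and $\varphi(x)=\PE[\prod_{t=s-a}^{s-1}g_t(X_t)\,|\,X_s=x]$. This gives $\osc(\alpha_1/\alpha_0)\le\varrho$, and hence
\[
|\Delta_\alpha|\le\varrho\,\bar\alpha^2\;.
\]
Apply it next to the forward chain from time $s+d$ to time $s+2d$, with $\varphi=1$ and $F(x)=\PE[\prod_{t=s+2d+1}^{s+b}g_t(X_t)\,|\,X_{s+2d}=x]$. This gives $\osc(\beta_1/\beta_0)\le\varrho\sup F$. By Lemma~\ref{lem:forget}(i), $\bar\beta_0\sup F\le\tau\bar\beta_0\inf F\le\tau\bar\beta_1$, and hence
\[
|\Delta_\beta|\le\tau\varrho\,\bar\beta_0\bar\beta_1\;.
\]
These two bounds and \eqref{eq:scale} prove the inequality in \eqref{eq:bias}.

Assume now that $a,b\le L$ and $n\ge2L$. Each filter runs for at most $2L$ steps, which gives the bound on the cost. By Lemma~\ref{lem:variance}, each estimate has conditional variance at most $CL/n$ times its squared conditional mean. As $L/n\le1$, the same holds for a product of at most four of these independent estimates. With \eqref{eq:scale}, this gives the bound on $\PE[V^2]$. It also gives
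\begin{align*}
\PE\big[(\hat\alpha_{00}\hat\alpha_{11}-\hat\alpha_{01}\hat\alpha_{10})^2\,\big|\,\xi_0,\xi_1\big]&\le C(\varrho^2+L/n)\,\bar\alpha^4\;,\\
\PE\big[(\hat\beta_{00}\hat\beta_{11}-\hat\beta_{01}\hat\beta_{10})^2\,\big|\,\xi_0,\xi_1\big]&\le C(\varrho^2+L/n)\,\bar\beta_0^2\bar\beta_1^2\;.
\end{align*}
The two determinants are independent given $(\xi_0,\xi_1)$. Multiplying the two bounds and using \eqref{eq:scale} proves \eqref{eq:moments}.

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{proof:upper}
Let $D$ be a multiple of $m$ such that $\rho^{2D/m}\le2^{-5}$. Then
\begin{equation}\label{eq:D}
\rho^{2d/m}\le x^{-5}\qquad\text{whenever }x\ge1\text{ and }d=D\lceil\lg x\rceil\;.
\end{equation}

We first bound the lags. Choose $C_2\ge4D$ such that $2D(\lg C_2+2)\le C_2$. For $x\ge1$ we have $\lceil\lg(C_2x)\rceil\le(\lg C_2+2)\lg x$, so induction gives $\ell_i\le C_2\Lambda_i(M')$ for all $i$. If $J<k$, then $\ell_J<2\ell_{J+1}=4D\lceil\lg\ell_J\rceil$, which forces $\ell_J\le C$. Moreover $\ell_J\ge2$, and the lags at least halve at each step up to index $J$. Therefore
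\begin{equation}\label{eq:lags}
\ell_J\le C\Lambda_k(M')\;,\qquad\sum_{i<J}\ell_i^{-1}\le1\;,\qquad\sum_{i\le J}\ell_i^7\le2\ell_0^7\le CM'\;.
\end{equation}

Consider an increment of index $i<J$ in \eqref{eq:telescope}. Proposition~\ref{prop:increment} applies with $L=\ell_i$, $n=\ell_i^6$ and $d=D\lceil\lg\ell_i\rceil$. By \eqref{eq:D},
\[
\PE[U^2]^{1/2}\le C\ell_i^{-5}\,\PE[V]\;,\qquad\PE[V^2]^{1/2}\le C\,\PE[V]\;.
\]
If $C_0$ is large enough, depending only on $m$ and $\sigma$, Lemma~\ref{lem:ratio} applies with $u=C_0\ell_i^{-5}$. The error on this increment then has sub-Gaussian norm at most
\[
C\ell_i^{-5}\big(\ell_i^8/M'\big)^{1/2}=\frac{C}{\ell_i\sqrt{M'}}\;.
\]
Its cost is at most $C\ell_i^7\lceil M'/\ell_i^8\rceil\le C(M'/\ell_i+\ell_i^7)$.

For the term $\pi_{\ell_J,\ell_J}$, Lemma~\ref{lem:variance} and Lemma~\ref{lem:forget}(i) show that $\PE[U]/\PE[V]=\pi_{\ell_J,\ell_J}$ and that $\PE[U^2]$ and $\PE[V^2]$ are at most $C\,\PE[V]^2$. For $C_0$ large enough, Lemma~\ref{lem:ratio} bounds the sub-Gaussian norm of the error by $C\ell_J/\sqrt{M'}$. The cost is at most $C\ell_J^2\lceil M'/\ell_J^2\rceil\le C(M'+\ell_J^2)$.

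Finally, apply \eqref{eq:bias} once on each side of $s$ with $d=\ell_0/2$. By \eqref{eq:D},
\[
\big|3\pi_{\ell_0,\ell_0}-2-\phi_{s|T}[h]\big|\le C(M')^{-5}\;.
\]
By \eqref{eq:lags}, the total cost is at most $C_1M'$ for a constant $C_1\ge1$ depending only on $m$ and $\sigma$, and the triangle inequality gives
\[
\sg{\hat\phi-\phi_{s|T}[h]}\le\frac{C\Lambda_k(M')}{\sqrt{M'}}\;.
\]
If $M\ge C_1$, then $M/(2C_1)\le M'\le M$, and the right side is at most $C\Lambda_k(M)/\sqrt M$. If $M<C_1$, this last bound holds for $\hat\phi=0$ because the error is at most $1$. The theorem follows from Markov's inequality in the form $\PP(|Z|>\epsilon)\le2\exp(-\epsilon^2/\sg{Z}^2)$.

\appendix

\section{Forgetting and variance bounds for the forward and backward filters}
The two results of this section are standard; see \cite{delmoral} and \cite{cdg}. We include their proofs in the form used above. Assume A\ref{A:mix}. Let $W_0,\dots,W_\ell$ be a stretch of the hidden chain read in either direction, and let $G_1,\dots,G_\ell$ take values in $[\sigma/3,1]$. For $i\le j$ define
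\[
\bK_{i,j}\varphi(x):=\PE\Big[\varphi(W_j)\prod_{t=i+1}^jG_t(W_t)\,\Big|\,W_i=x\Big]\;.
\]

\begin{lem}
\label{lem:forget}
For all $0\le i\le j\le\ell$, the following hold.
\begin{enumerate}[(i)]
\item $\sup\bK_{i,j}1\le\tau\inf\bK_{i,j}1$.
\item If $F$ and $\varphi$ are bounded and $\inf\varphi>0$, then
$\osc\big(\bK_{i,j}(\varphi F)/\bK_{i,j}\varphi\big)\le\rho^{\lfloor(j-i)/m\rfloor}\osc(F)$.
\end{enumerate}
\end{lem}
\begin{proof}
If $j-i<m$, then $(\sigma/3)^m\le\bK_{i,j}1\le1$, which gives (i). Otherwise let $\lambda$ be the law of $W_{i+m}$. In either direction, A\ref{A:mix} gives, for $\varphi\ge0$,
\[
\sigma(\sigma/3)^m\lambda[\varphi]\le\bK_{i,i+m}\varphi\le\sigma^{-1}\lambda[\varphi]\;.
\]
Taking $\varphi=\bK_{i+m,j}1$ proves (i). The same bounds show that the Markov kernel $F\mapsto\bK_{i,i+m}(\varphi F)/\bK_{i,i+m}\varphi$ dominates $\tau^{-1}$ times the probability measure $F\mapsto\lambda[\varphi F]/\lambda[\varphi]$. It therefore contracts oscillations by the factor $\rho$. The kernel in (ii) is a composition of $\lfloor(j-i)/m\rfloor$ kernels of this kind and of one further Markov kernel.
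\end{proof}

\begin{lem}
\label{lem:variance}
The estimate \eqref{eq:Zhat} has mean $Z:=\bK_{0,\ell}1(x)$. If $n\ge\ell$, its variance is at most $CZ^2\ell/n$, where $C$ depends only on $m$ and $\sigma$.
\end{lem}
\begin{proof}
Let $\eta_j$ be the empirical measure of $\xi_j^1,\dots,\xi_j^n$. Put $H_j:=G_j\bK_{j,\ell}1$ and $S_j:=\eta_j[H_j]\prod_{t<j}\eta_t[G_t]$. Then $S_0=Z$, and $S_\ell$ is the estimate. Given the previous generations, the variables $H_j(\xi_j^i)$ are i.i.d.\ with mean $\eta_{j-1}[H_{j-1}]/\eta_{j-1}[G_{j-1}]$, so $\{S_j\}$ is a martingale. By Lemma~\ref{lem:forget}(i), $\sup H_j\le\tau'\inf H_j$ with $\tau':=3\tau/\sigma$. Hence $\PE[S_j^2]\le(1+\tau'^2/n)\PE[S_{j-1}^2]$, and for $\ell\le n$,
\[
\Var(S_\ell)\le Z^2\big(\rme^{\tau'^2\ell/n}-1\big)\le Z^2\rme^{\tau'^2}\ell/n\;.\qedhere
\]
\end{proof}

\section{Sub-Gaussian estimation of a ratio}
The construction below combines medians over groups with the method of intersecting confidence intervals, as in \cite{dllo}.

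\begin{lem}
\label{lem:ratio}
For all $u>0$, $C_0\ge1$ and integers $R\ge1$, there is an estimator $\hat\Delta$ based on $R$ independent copies of a pair $(U,V)$ with the following property. If $V>0$, $v:=\PE[V]<\infty$, $\PE[U^2]^{1/2}\le uv$ and $\PE[V^2]^{1/2}\le C_0v$, then
\[
\sg{\hat\Delta-\PE[U]/v}\le\frac{C\,C_0u}{\sqrt R}\;,
\]
where $C$ is a universal constant.
\end{lem}
\begin{proof}
Let $\Delta:=\PE[U]/v$, so that $|\Delta|\le u$. For a group of $n$ copies with averages $\bar U$ and $\bar V$, let $\tilde\Delta$ be the projection of $\bar U/\bar V$ on $[-u,u]$. Then $|\tilde\Delta-\Delta|$ is at most $|\bar U/\bar V-\Delta|$ and at most $2u$. Writing $1=\bar V/v+(1-\bar V/v)$ gives
\[
|\tilde\Delta-\Delta|\le|\bar U-\Delta\bar V|/v+2u\,|1-\bar V/v|\;.
\]
The right side has $\mathrm L^2$ norm at most $4C_0u/\sqrt n$.

For each $r\in\{1,\dots,R\}$, form $r$ disjoint groups of size $\lfloor R/r\rfloor\ge R/(2r)$. Let $I_r$ be the closed interval centered at a median of the $r$ values of $\tilde\Delta$, with half-length $w_r:=12C_0u\sqrt{r/R}$. By Chebyshev's inequality, each group has error larger than $w_r$ with probability at most $1/4$. By Hoeffding's inequality, $\PP(\Delta\notin I_r)\le\rme^{-r/8}$.

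Let $\hat r$ be the smallest $r$ for which $[-u,u]\cap I_r\cap\dots\cap I_R$ is not empty; $r=R$ has this property. Let $\hat\Delta$ be the midpoint of that intersection. Fix $r\le R$. With probability at least $1-9\rme^{-r/8}$, $\Delta$ belongs to all of $I_r,\dots,I_R$. In that case $\hat r\le r$, so both $\Delta$ and $\hat\Delta$ belong to $I_r$. Thus
\[
\PP\big(|\hat\Delta-\Delta|>24C_0u\sqrt{r/R}\big)\le9\rme^{-r/8}\;.
\]
This also holds for $r>R$, since $|\hat\Delta-\Delta|\le2u$. Integrating the tail bound gives the bound on the sub-Gaussian norm.
\end{proof}

\end{document}
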